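# The Limits of Conditional Information Disclosure by Black-Box Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

DiGiovanni and Clifton (2023) gave a folk theorem for commitment devices that disclose private information conditionally. They proposed to implement these devices, with arbitrarily small exploitability, by programs that simulate one another. We give a counterexample to the latter guarantee and determine how much of it can be recovered. We study programs that call the submitted programs as black boxes, use random signals indexed by recursion level, and terminate against bounded deviations, with no cap on recursion depth. For finite $n$-player Bayesian games with payoffs in $[0,1]$, the optimal worst-case exploitability of such programs is $1-1/n$, the bound given by random dictatorship. In particular, approximate equilibria need not exist. For implementations that disclose types, we also find the optimal limiting exploitability of every target policy. Programs that disclose *unconditionally* approach this optimum with error $O(d^{-1/2})$ at expected depth $d$, and this rate cannot be improved in general.

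## 1 Introduction

Can an agent keep a secret from a counterpart who is allowed to simulate it? Programs that compare source code can sustain cooperation (Tennenholtz 2004), but they treat any change in a counterpart's code as a defection. Programs that simulate their counterparts avoid this brittleness (Oesterheld 2019). With complete information and shared randomness, little is lost by using them: they support every feasible and strictly individually rational payoff (Cooper, Oesterheld, and Conitzer 2025).

DiGiovanni and Clifton (2023), hereafter DC, extended this approach to private information. Their commitment devices disclose a player's type only to counterparts who submit the expected devices. Their program $\epsilon$`GroundedFairSIRBot` replaces this comparison by simulation. DC's Theorem 2 states that it implements every feasible and interim individually rational payoff with exploitability $O(\epsilon)$. They regard this small margin as the price of conditioning on outputs.

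We show that the price can be close to the whole range of payoffs. Our general results concern programs that learn about one another only from the outputs of calls to the submitted profile, and that terminate against bounded deviations (Section 4.1). With payoffs in $[0,1]$, our contributions are:

1. **A counterexample to DC's Theorem 2.** In a two-action game, their program can be exploited by $1/6$ for every $\epsilon$ (Example 1).
2. **A sharp impossibility theorem.** For all $n\ge2$ and $\eta>0$, we construct an $n$-player game in which *every* profile of such programs can be exploited by $1-1/n-\eta$, whatever outcome it aims for and whether or not it discloses anything. The game has an efficient, strictly interim individually rational payoff. The constant $1-1/n$ is optimal (Theorem 1).
3. **The folk theorem that remains.** For profiles that disclose types, we give a formula for the optimal limiting exploitability of every policy. Unconditional disclosure approaches it (Theorem 2). The error at expected depth $d$ is $O(d^{-1/2})$, and this is tight in a two-player game (Theorem 3).

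All three lower bounds use one observation. A deviator can use remote levels of the recursion to rehearse against the other programs, without their noticing in the calls that determine their actions.

## 2 Related Work

**Commitment games and program equilibrium.** DC build on the folk theorems of Kalai et al. (2010) and Forges (2013). Peters and Szentes (2012) show that information revealed by contracts can restrict the set of equilibria.

The closest work after DC is by Cooper, Oesterheld, and Conitzer (2025), who treat complete information. They prove a folk theorem with shared randomness and show that it fails without it. Our impossibility theorem holds *with* shared randomness, and excludes all approximate equilibria. This cannot happen under complete information, where programs can simply play a Nash equilibrium of the base game. Our positive result borrows their way of reading the call stack as a repeated game, and their termination argument.

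Kovařík, Oesterheld, and Conitzer (2024) obtain an equivalence with repeated games when a device fixes the simulation depth for everyone. In our setting each program chooses how deep to look. Duclaux et al. (2026) study uncertainty about the opponent's program, with complete information about payoffs.

**Repeated games with incomplete information.** Aumann, Maschler, and Stearns (1995) show that an undiscounted zero-sum game with private information on both sides may have no value. The reason is that a player can extract the opponent's information before using any of their own. This idea underlies Theorem 1. Our additions are a way to carry it out when a program cannot tell whether it is being simulated, and a game in which it gives each of $n$ players an almost certain win. Our punishments use Blackwell's (1956) approachability, in its exponential-weights form (Cesa-Bianchi and Lugosi 2006). Theorem 3 adapts the square-root error term of Zamir (1971).

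## 3 Preliminaries: Private Information and Its Leakage

### 3.1 Definitions

A base game $G$ has $n\ge2$ players, finite type spaces $T_i$, finite action spaces $\mathcal A_i$, a full-support prior on $T=\prod_iT_i$, and payoffs $u_i(\mathbf t,\mathbf a)\in[0,1]$. Payoffs extend to random actions by expectation. A *policy* $\mu(\cdot|\mathbf t)$ assigns a distribution over action profiles to each type profile. We write $\mu^c(\mathbf t)$ for a sample from it, generated from a uniform $c\in[0,1]$.

**Definition 1.** A policy $\mu$ is **interim individually rational (INTIR)** if, for each $j$, the other players have a policy $\tau(\cdot|\mathbf t_{-j})$ such that, for all $t_j$ and $a_j$,
$$\mathbb E[u_j(\mathbf t,\mu)\mid t_j]\ \ge\ \mathbb E[u_j(\mathbf t,(a_j,\tau))\mid t_j].$$
It is **strictly INTIR** if all these inequalities can be made strict. It is **efficient** if at no $\mathbf t$ does another distribution over action profiles Pareto dominate it.

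**Definition 2.** A policy is **separating** if, for each $j$ and $t_j$, the distributions $\mu(\cdot|t_j,\mathbf t_{-j})$ for different $\mathbf t_{-j}$ have disjoint supports.

### 3.2 Leakage: Motivating example

DC's Theorem 2 states that, for any INTIR target, no terminating deviation from $\epsilon$`GroundedFairSIRBot` gains more than $(1-\epsilon)^{-2}-1$ times the maximum payoff. We need three facts about their Algorithm 1.

- A call for an action returns either the punishment action or the target action. It returns the latter only after the counterpart's type has been disclosed to it.
- Without a deviation, the target is played with certainty.
- The recursion stops when the shared signals at two consecutive levels are below $\epsilon$, whatever values the calls return.

**Example 1 (A joint venture).** Player 2 privately knows whether a venture is good or bad, each with probability $1/2$. Both players choose In or Out. If both choose In, player 2 receives $1$, and player 1 receives $1$ from a good venture and $0$ from a bad one. Otherwise the payoffs are $(1/3,0)$. The target is always (In, In), which pays $(1/2,1)$. It is strictly INTIR, with Out as the punishment.

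Let player 1 run DC's program with one change: it returns Out instead of In when the disclosed type is bad. The profile still terminates almost surely. If the venture is good, every call returns what it would have returned without the change, so player 1 receives $1$. If it is bad, player 1 always plays Out and receives $1/3$. The gain is $2/3-1/2=1/6$, which exceeds the stated bound whenever $\epsilon\le0.07$.

DC's proof applies the INTIR inequality on the event that the deviator's outputs differ from the prescribed ones. But that inequality averages over the other players' types, and the event can depend on those types. We now ask whether better programs can avoid the problem.

## 4 Program Games without Approximate Equilibria

### 4.1 Setup

Each player $i$ submits a program $p_i$. Every call to $p_i$ has access to $t_i$ and to a private random seed, drawn once, which lets the player mix over programs. For every level $L\ge1$ and nonempty set $S$ of players, there is a uniform signal $Z^S_L\in[0,1]$ that only members of $S$ can read. Seeds and signals are mutually independent and independent of types. We write $U_L$ for the signal that everyone can read, and $Z_L^{-j}$ for the one hidden only from $j$. Programs are otherwise deterministic, and we allow them exact real arithmetic.

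A call at level $L$ is not told $L$. It can do two things:

- read its signals at level $L+r$, for any *offset* $r\ge0$;
- call another player's submitted program at level $L+r$, for any offset $r\ge1$, optionally passing a string as an argument.

In DC's model, larger offsets are obtained by chains of helper calls. A program can run its own code as a subroutine.

A call to $p_i$ outputs an action, the set of players to whom $i$ discloses, and a message for each player. The caller sees the action, the set, and its own message. It also sees the true $t_i$ if it belongs to the set. It sees nothing else, such as source code or running time. Calls always refer to the submitted profile. If a deviator could instead call the equilibrium profile with the true types, it could simply read off everything disclosed in equilibrium.

A *run* consists of one *base call* to each program, at level 1 with the empty argument. The actions of the base calls are played in $G$. The *depth* of a run is the largest level at which a call is made or a signal is read.

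A program is *bounded* if its number of steps and its offsets are bounded by constants, where a call counts as one step. Its *reach* is its largest offset. It is *simple* if it is bounded and has reach $0$, so that it makes no calls.

**Definition 3.** A profile $\mathbf p$ is **admissible** if its run terminates almost surely, and still does when any one program is replaced by a bounded program. Its **exploitability** $\operatorname{expl}(\mathbf p)$ is the supremum of the interim gain over players, types, and unilateral deviations whose runs terminate almost surely. Its **expected depth** is the supremum, over $\mathbf t$ and over replacements of one program by a simple program, of the expected depth of the run given $\mathbf t$.

Admissibility prevents programs from ruling out deviations by refusing to halt. A $\delta$-Bayesian Nash equilibrium is a profile with exploitability at most $\delta$.

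### 4.2 Rehearsals

Fix an admissible $\mathbf p$ and a player $j$. Let $\mathcal F$ be a finite set of programs, each of which is bounded or equal to $p_j$. The *record* of a run consists of its action profile and the types that its base calls disclose to $j$.

A *rehearsal experiment* is specified by $f_1,\dots,f_K\in\mathcal F$ and a rule $g$. Types and seeds are drawn once. Each profile $(f_k,\mathbf p_{-j})$ is run on an independent sequence of signals. The rule $g$ then selects $f\in\mathcal F$ from $t_j$ and the $K$ records. Finally, $(f,\mathbf p_{-j})$ is run on another independent sequence.

**Lemma 1.** *For every rehearsal experiment and $\eta\in(0,1)$, there is a bounded program $p_j'$ with the following property. Given any $\mathbf t$, the action profile of $(p'_j,\mathbf p_{-j})$ is within total variation distance $\eta$ of that of the final run of the experiment. If all programs in $\mathcal F$ are simple and $\mathbf p$ has expected depth $d<\infty$, the reach of $p_j'$ is at most $Cd$, where $C$ depends only on $K$, $|\mathcal F|$ and $\eta$.*

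*Proof.* Consider the $K$ rehearsals, together with the runs of all $f\in\mathcal F$ on the final signal sequence. They terminate almost surely. So we can choose $W$ and $B$ such that, given any $\mathbf t$, the following event $E$ has probability at least $1-\eta/4$: all these runs have depth at most $W$, and each call to $j$'s program in them takes at most $B$ steps. Under the last hypothesis of the lemma, Markov's inequality lets us take $W=\lceil8(K+|\mathcal F|)d/\eta\rceil$. Put
$$\kappa=\frac{\eta}{4(K+1)W},\qquad R=\left\lceil\frac{\ln(4/\eta)}{\kappa}\right\rceil .$$
Say that level $L$ is *marked* if $U_L<\kappa$. A call to $p'_j$ finds the least offset $r\in\{1,\dots,R\}$ of a marked level, and proceeds as follows.

1. If $r\le KW$, it behaves as $f_{\lceil r/W\rceil}$.
2. If $r>KW$, it first obtains $K$ records. For the $k$th, it calls every other program at offset $r-kW$ and runs $f_k$ as a subroutine at that level, all with the empty argument. It then behaves as the program that $g$ selects from these records.

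It returns a default output if it finds no mark, or if a program from $\mathcal F$ exceeds $B$ steps or requests an offset above $W$. Thus $p'_j$ is bounded, with reach at most $R$.

Let $M$ be the first marked level. We have $\Pr(M\le(K+1)W)\le\eta/4$ and $\Pr(M>R)\le\eta/4$. Condition on any value of $M$ outside these two events, and define the disjoint windows
$$I_0=\{1,\dots,W\},\qquad I_k=\{M-kW,\dots,M-(k-1)W-1\}\quad(1\le k\le K).$$
The signals at these levels are independent and are conditioned only on being unmarked. We can therefore couple the signals in $I_k$ with the first $W$ levels of rehearsal $k$, and those in $I_0$ with the first $W$ levels of the final run. The coupling fails with probability at most $(K+1)W\kappa=\eta/4$.

Suppose that it succeeds and $E$ holds. Every call to $p'_j$ in $I_k$, for $k\ge1$, behaves as $f_k$. The other programs see only outputs, so calls started at the first level of $I_k$ reproduce rehearsal $k$ and stay inside $I_k$. Every call to $p'_j$ in $I_0$ finds the same mark $M$, obtains these same records, and selects the same $f$. The base calls therefore return the actions of the final run. The four exceptional events have total probability at most $\eta$. ∎

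The deviator never needs to recognize its base call. It behaves in the same way throughout $I_0$.

### 4.3 Impossibility theorem

**Theorem 1.** *Let $n\ge2$ and $\eta\in(0,1)$.*

*(a) There is an $n$-player game with independent types and an efficient, strictly INTIR policy, in which every admissible profile has exploitability at least $1-1/n-\eta$. Against a profile of expected depth $d<\infty$, this gain is achieved by a bounded program of reach at most $C(n,\eta)\,d$.*

*(b) Every $n$-player game has an admissible profile with exploitability at most $1-1/n+\eta$.*

In the game for part (a), each player has a secret weak point. To win, a player must give away a line containing it. Giving away two such lines would give away the point, so the player must in effect settle on a few. A deviator who discovers these lines can beat them all.

**The game.** Let $m=\lceil8(n-1)/\eta\rceil$. Erdős (1963) showed that, for each $k$, every sufficiently large finite set carries a tournament in which any set of at most $k$ vertices is beaten by a single vertex. Choose a finite field $\mathbb F$ with $|\mathbb F|\ge4(n-1)^2m^2/\eta$ that carries such a tournament for $k=(n-1)m$.

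Types are independent uniform points of the plane $\mathbb F^2$. An action of player $i$ consists of a nonvertical line $\ell_i$ and a set $B_i$ of at most $(n-1)m^2$ points to attack. Player $i$ *survives* if $t_i\in\ell_i$ and no other player attacks $t_i$. Player $i$ *wins* if they survive and the slope of $\ell_i$ beats the slope of every other survivor's line. A winner receives $1$, and everyone else receives $0$. There is at most one winner.

**Lemma 2.** *Let $\pi$ be a distribution on $\mathbb F^2$, and let $H$ be the set of points of mass greater than $1/m^2$. Call a line $\ell$ heavy if $\pi(\ell\setminus H)>2/m$. Then $|H|<m^2$, and there are fewer than $m$ heavy lines.*

*Proof.* The first claim is immediate. Two lines share at most one point, so their intersection outside $H$ has mass at most $1/m^2$. The union of $m$ heavy lines would thus have mass greater than $2-\binom m2/m^2>1$. ∎

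*Proof of Theorem 1(a).* **An efficient, strictly INTIR policy.** Choose a player uniformly at random. That player names a line through their point, the others name lines that miss theirs, and nobody attacks. Payoffs always sum to $1$, so the policy is efficient. Every type receives $1/n$.

Now view each pair $(i,t_i)$ as a separate agent. Permutations of the players and translations of the plane are symmetries of the resulting finite game, and they act transitively on agents. Every finite game has a mixed equilibrium invariant under all its symmetries (Nash 1951, Theorem 2). In this equilibrium all agents have the same payoff. With positive probability, all players have the same type and action, and then nobody wins. The common payoff is therefore below $1/n$. Using the equilibrium strategies as punishments shows that the policy is strictly INTIR.

**Learning what the others will use.** Let $\mathbf p$ be admissible. Some player $j$ has ex ante payoff at most $1/n$. It suffices to find a bounded deviation that wins with probability at least $1-\eta$, since some type then gains at least $1-1/n-\eta$.

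For $a\in\mathcal A_j$, let $f_a$ be the simple program that plays $a$, discloses nothing, and sends empty messages. A *batch* consists of one run of $(f_a,\mathbf p_{-j})$ for each $a$. Take $N$ batches with the same types and seeds, using independent signals in every run. Let $X_k(a)$ be the other players' actions against $f_a$ in batch $k$. The programs $f_a$ ignore $t_j$, so $t_j$ is independent of $(\mathbf t_{-j},X_1,\dots,X_N)$.

By the chain rule for mutual information, some $k\in\{0,\dots,N-1\}$ satisfies
$$I(\mathbf t_{-j};X_{k+1}\mid X_1,\dots,X_k)\le\frac{\ln|T_{-j}|}{N}.$$
Write $X=(X_1,\dots,X_k)$ and $X'=X_{k+1}$, and let $P$ be the law of $(\mathbf t,X,X')$. Define $\tilde P$ by drawing $X$ from $P$, and then drawing $t_j$, $\mathbf t_{-j}$ and $X'$ independently from their conditional laws given $X$. The displayed information is the relative entropy of $P$ with respect to $\tilde P$. For $N=\lceil8\ln|T_{-j}|/\eta^2\rceil$, Pinsker's inequality bounds their total variation distance by $\eta/4$.

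**The deviator's action.** The deviator rehearses the first $k$ batches. For each $i\ne j$, let $\pi_i$ be the posterior of $t_i$ given $X$, and let $H_i$ be its set from Lemma 2. The deviator attacks $B_j=\bigcup_{i\ne j}H_i$. It chooses a slope, depending only on $X$, that beats the slopes of all heavy lines of all the $\pi_i$. Lemma 2 and the choice of tournament make both steps possible. It names the line $\ell_j$ with this slope through $t_j$. Call the resulting action $a$, and let the rule $g$ select $f_a$.

In the final run, the others' actions have the same joint law with $(\mathbf t,X)$ as $X'(a)$. We bound the probability of losing under $\tilde P$. Condition on $(X,X',\ell_j)$, which determines every player's action. Then $t_j$ is uniform on $\ell_j$, and each other $t_i$ has law $\pi_i$.

- The others attack at most $(n-1)^2m^2$ points. So $j$ fails to survive with probability at most $(n-1)^2m^2/|\mathbb F|\le\eta/4$.
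- If $\ell_i$ is heavy for $\pi_i$, then $j$'s slope beats it. Otherwise $i$ survives with probability at most $\pi_i(\ell_i\setminus H_i)\le2/m$. So the probability of another survivor whom $j$ does not beat is at most $2(n-1)/m\le\eta/4$.

Hence $j$ wins with probability at least $1-\eta/2$ under $\tilde P$, and at least $1-3\eta/4$ under $P$. Lemma 1, applied with error $\eta/4$, gives the required deviation. It also gives the bound on reach, because the number of rehearsals is at most $N|\mathcal A_j|$, which depends only on $n$ and $\eta$. ∎

Part (b) is proved in Section 5.

**Remark.** DC use two further features, and neither affects part (a). The first is a public signal that is constant across levels. It can be treated as part of the other players' seeds, since the proof uses only that these seeds are jointly independent of $t_j$. The second is a truncated call, which aborts when the called program makes a call of its own. Let $p'_j$ and every $f_a$ begin by calling a trivial helper. Then every truncated call to any of them aborts, and the coupling in Lemma 1 is unchanged.

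## 5 Optimal Implementation via Unconditional Disclosure

We next ask which policies can be implemented in a given game. A deviator can learn in rehearsal whatever is disclosed in equilibrium, so punishments must work separately for each $\mathbf t_{-j}$. On the other hand, the punishers can estimate the deviator's mixed action by simulation and respond to it.

**Definition 4.** A function $v_j:T\to[0,1]$ is **enforceable** if, for every $\mathbf t_{-j}$ and $\beta\in\Delta(\mathcal A_j)$, there is $\tau\in\Delta(\mathcal A_{-j})$ such that
$$u_j(\mathbf t,(\beta,\tau))\le v_j(\mathbf t)\quad\text{for all }t_j.$$

The enforceable functions form a nonempty compact set $\mathcal V_j$. Writing $z^+=\max\{z,0\}$, define
$$\delta^*(\mu)=\max_j\ \min_{v_j\in\mathcal V_j}\ \max_{t_j}\ \mathbb E\big[(v_j(\mathbf t)-u_j(\mathbf t,\mu))^+\mid t_j\big].$$
In particular, $\delta^*(\mu)=0$ if and only if each function $\mathbf t\mapsto u_j(\mathbf t,\mu)$ is enforceable. This condition takes the place of INTIR.

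**Definition 5.** A profile **$\gamma$-implements** $\mu$ if, given each $\mathbf t$, its action profile is within total variation distance $\gamma$ of $\mu(\cdot|\mathbf t)$. It does so **with disclosure** if, in addition, given each $\mathbf t$, all base calls disclose to everyone with probability at least $1-\gamma$.

Our program has as parameters $\epsilon\in(0,1)$, a fixed action profile $\bar{\mathbf a}$, and functions $v_j\in\mathcal V_j$. It reads the stack upward as a sequence of rounds, starting from the nearest level with $U<\epsilon$. In round $0$, each player is *prescribed* to play $\bar a_i$ and disclose to everyone. In a later round with public signal $U$, each is prescribed to play $\mu_i^c(\mathbf t)$, where $c=(U-\epsilon)/(1-\epsilon)$.

Suppose that $j$ first departs from this prescription in round $\sigma$, and plays $a_j^h$ in round $h$. Let $\rho=\sqrt{2\epsilon\ln(2|T|)}$. For $h>\sigma$ and $s\in T_j$, define recursively
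$$e_h(s)=u_j\big((s,\mathbf t_{-j}),(a_j^h,\tau^h)\big)-v_j(s,\mathbf t_{-j}),\qquad \lambda_h(s)\propto\exp\Big(\rho\sum_{\sigma<k<h}e_k(s)\Big),$$
where $\lambda_h$ is a probability vector. The punishment $\tau^h\in\Delta(\mathcal A_{-j})$ is chosen from $\lambda_h$ and $\mathbf t_{-j}$, by a fixed rule, so that
$$\sum_s\lambda_h(s)e_h(s)\le0\quad\text{for every possible }a_j^h.\tag{1}$$
By enforceability, each mixed action of $j$ has a reply that makes this average nonpositive. The minimax theorem then gives a single $\tau^h$ satisfying (1).

> **Algorithm 1** (player $i$, called at level $L$)
>
> 1. Disclose to everyone, regardless of what follows.
> 2. Let $h=\min\{r\ge0:U_{L+r}<\epsilon\}$. Regard level $L+h-k$ as round $k$.
> 3. Call every other program, with the empty argument, in rounds $0,\dots,h-1$.
> 4. If none departs from its prescription, return the action prescribed for round $h$.
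> 5. Otherwise, let $\sigma$ be the first round with a departure, and let $j$ be the lowest-indexed player departing in it. If $\mathbf t_{-j}$ is not known from round $0$, return $\bar a_i$.
> 6. Sample from $\tau^h$ using $Z_L^{-j}$, and return the $i$th component.

**Theorem 2.** *Let $\mu$ be any policy.*

*(a) Suppose that an admissible profile $\mathbf p$ $\gamma$-implements $\mu$, and that either it does so with disclosure or $\mu$ is separating. Then $\operatorname{expl}(\mathbf p)\ge\delta^*(\mu)-2\gamma$.*

*(b) The profile given by Algorithm 1 is admissible, has expected depth $1/\epsilon$, and $\epsilon$-implements $\mu$ with disclosure. If the $v_j$ attain the minima in $\delta^*(\mu)$, its exploitability is at most*
$$\delta^*(\mu)+\epsilon+\sqrt{2\epsilon\ln(2|T|)}.$$
*If $v_j(\mathbf t)<u_j(\mathbf t,\mu)$ for all $j$ and $\mathbf t$, it is an exact equilibrium for all sufficiently small $\epsilon$.*

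*Proof sketch.* For (a), the deviator learns $\mathbf t_{-j}$ in one rehearsal. It then either behaves as $p_j$ or plays a fixed mixed action without disclosing, whichever pays more. Up to an arbitrarily small error, the payoffs of the second option define an enforceable function. For (b), payoffs are discounted averages over rounds, and the punishment holds all types of the deviator to within $\rho$ of $v_j$ simultaneously. Appendix A gives the full proof. ∎

Thus, among profiles that disclose in equilibrium, making disclosure conditional does not lower the limiting exploitability.

*Proof of Theorem 1(b).* Let $\mu$ choose a player uniformly and play that player's favorite action profile at $\mathbf t$. The function $v_j(\mathbf t)=\max_{\mathbf a}u_j(\mathbf t,\mathbf a)$ is enforceable, and $u_j(\mathbf t,\mu)\ge v_j(\mathbf t)/n$. Hence $\delta^*(\mu)\le1-1/n$. Apply Theorem 2(b) with small $\epsilon$. ∎

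The square root in Theorem 2(b) is necessary, even for targets that can be implemented in the limit.

**Theorem 3.** *There is a two-player game with an efficient, strictly INTIR policy $\mu$ such that $\delta^*(\mu)=0$ and the following holds. Every admissible profile of expected depth at most $d$ that $\gamma$-implements $\mu$ satisfies*
$$\operatorname{expl}(\mathbf p)+2\gamma\ \ge\ \frac1{80\sqrt d}.$$

The proof is in Appendix B. Together with Theorem 2(b), it shows that the optimal value of $\operatorname{expl}(\mathbf p)+2\gamma$ in this game is $\Theta(d^{-1/2})$.

## 6 Discussion

Black-box simulation lets a program check that its counterpart will reciprocate. It also lets a deviator find out what reciprocating would reveal before deciding whether to do it. In the worst case, this leaves no better guarantee than that of a random dictator. Policies with enforceable payoffs remain implementable in the limit, and they do not need conditional disclosure.

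Our lower bounds depend on the interface of Section 4.1. They do not cover programs that read source code, measure running time, choose the signals of the programs they call, or run them against counterfactual opponents. Nor do they apply to DC's abstract devices. They also require that a deviator may look deeper than the others do, although a constant factor suffices in Theorem 1. A robust implementation of the full folk theorem must therefore change the interface. Two candidates are an externally enforced limit on depth, and simulations that have no access to the true types. We leave open which changes suffice.

## A Proof of Theorem 2

### A.1 Lower bound

Fix $j$ and $\eta\in(0,1)$, and take a finite $\eta$-net of $\Delta(\mathcal A_j)$ in total variation. For $\beta$ in the net, let $f_\beta$ be the simple program that samples from $\beta$ using $Z_L^{\{j\}}$, discloses nothing, and sends empty messages.

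Against $f_\beta$, the others' base actions have a law $\tau_\beta(\mathbf t_{-j})$ that does not depend on $t_j$. These actions are independent of $j$'s base action, because the others cannot read $Z_1^{\{j\}}$ and their calls are at deeper levels. The best payoff of these programs at $\mathbf t$ is therefore
$$w(\mathbf t)=\max_\beta u_j\big(\mathbf t,(\beta,\tau_\beta(\mathbf t_{-j}))\big).$$
Approximating an arbitrary mixed action by a point of the net shows that $v_j=\min\{w+\eta,1\}$ is enforceable. Let $x(\mathbf t)\le u_j(\mathbf t,\mu)+\gamma$ be $j$'s payoff at $\mathbf t$ under $\mathbf p$.

Rehearse $p_j$ once. Under either hypothesis of (a), the record and $t_j$ determine a guess of $\mathbf t_{-j}$ that is correct with probability at least $1-\gamma$, given any $\mathbf t$. From $p_j$ and the $f_\beta$, select the program with the highest expected payoff at the guessed type profile.

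Selecting with the true types would yield exactly $\max\{x(\mathbf t),w(\mathbf t)\}$. The two selections differ with probability at most $\gamma$. By Lemma 1, some bounded deviation thus gains, at every $\mathbf t$, at least
$$(w(\mathbf t)-x(\mathbf t))^+-\gamma-\eta\ \ge\ (v_j(\mathbf t)-u_j(\mathbf t,\mu))^+-2\gamma-2\eta.$$
Take expectations given $t_j$, maximize over $t_j$ and $j$, and let $\eta\to0$. ∎

### A.2 Upper bound

**Termination and implementation.** Let $H=\min\{r\ge0:U_{1+r}<\epsilon\}$, so that $\Pr(H=h)=\epsilon(1-\epsilon)^h$. With no deviation, or with a simple one, the run has depth $H+1$, whose mean is $1/\epsilon$. With no deviation, everyone follows the prescription by induction on rounds. The action profile then has law $\mu(\cdot|\mathbf t)$ conditional on $H\ge1$.

Now let one program be bounded, with reach $R$. Almost surely there are consecutive levels $M,\dots,M+R$ at which $U<\epsilon$. A call to Algorithm 1 at a level below $M$ makes calls only at levels up to $M$, and a call within the block makes none. So the deviator is called only at levels up to $M$, and no call is deeper than $M+R$. Levels increase along the call tree and branching is finite, so the run terminates.

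**Reduction to rounds.** Fix $\mathbf t$ and any almost surely terminating deviation by $j$. Take independent signal vectors $(\hat Z_h)_{h\in\mathbb Z}$. Condition the public signal to be below $\epsilon$ at $h=0$, and at least $\epsilon$ at every $h\ge1$. Leave all other signals unconditioned. Given $H=h$, the sequence $(Z_1,Z_2,\dots)$ has the law of $(\hat Z_h,\hat Z_{h-1},\dots)$.

Let $\mathbf a^h$ be the action profile of the run on the latter sequence, and let $\mathbf b^h$ be the prescribed one. Programs are not told their level, so a call at offset $r\le h$ from round $h$, with the empty argument, returns the output of round $h-r$. The gain from the deviation at $\mathbf t$ is
$$D(\mathbf t)=\mathbb E\sum_{h\ge0}\epsilon(1-\epsilon)^h\big[u_j(\mathbf t,\mathbf a^h)-u_j(\mathbf t,\mathbf b^h)\big].$$

Let $\sigma\le\infty$ be the round of $j$'s first departure. The others comply through round $\sigma$. They all see the same actions and disclosure sets, so in every later round they identify $\sigma$ and $j$, know $\mathbf t_{-j}$, and sample jointly from $\tau^h$.

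The bracket in $D(\mathbf t)$ is zero for $h<\sigma$, and at most $1$ for $h=\sigma$. The event $\{\sigma<h\}$ and the punishment $\tau^h$ are determined by the seeds and the signals with index below $h$. Moreover, $a_j^h$ does not depend on $\hat Z_h^{-j}$. Hence, in expectation, the bracket for $h>\sigma$ can be replaced by
$$e_h(t_j)+v_j(\mathbf t)-u_j(\mathbf t,\mu).$$

**The punishment.** Suppose that $\sigma<\infty$. Put $S_k(s)=\sum_{l=1}^ke_{\sigma+l}(s)$ and $\Phi_k=\sum_s\exp(\rho S_k(s))$. Since $e_h(s)\in[-1,1]$, Hoeffding's lemma and (1) give $\Phi_k\le\Phi_{k-1}\exp(\rho^2/2)$. As $\Phi_0=|T_j|$, on every path we have
$$S_k(t_j)\le\frac{\ln(2|T|)}\rho+\frac{\rho k}2.$$
Summation by parts gives
$$\sum_{k\ge1}\epsilon(1-\epsilon)^{k-1}e_{\sigma+k}(t_j)=\sum_{k\ge1}\epsilon^2(1-\epsilon)^{k-1}S_k(t_j)\le\frac{\epsilon\ln(2|T|)}\rho+\frac\rho2=\rho .$$
Therefore, with $(1-\epsilon)^\infty=0$,
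$$D(\mathbf t)\le\mathbb E\big[(1-\epsilon)^\sigma\big]\Big(\epsilon+(1-\epsilon)\big(v_j(\mathbf t)-u_j(\mathbf t,\mu)+\rho\big)\Big).$$
This is at most $(v_j(\mathbf t)-u_j(\mathbf t,\mu))^++\epsilon+\rho$. Taking expectations given $t_j$ proves the bound on exploitability. If $v_j(\mathbf t)<u_j(\mathbf t,\mu)$ for all $j$ and $\mathbf t$, the last factor is negative for all sufficiently small $\epsilon$, so no deviation gains. ∎

## B Proof of Theorem 3

**The game.** Player 1 has type $s$ and player 2 has type $w$, independent and uniform on $\{-1,1\}$. Player 1 chooses $(z,b)\in\{-1,1\}^2$, and player 2 chooses $x\in\{-1,1\}$. The payoffs are
$$u_1=\mathbb I[z=w]\Big(\frac12+\frac{b(s-x)}4\Big),\qquad u_2=\mathbb I[z=w\text{ and }x=s].$$
The target $\mu$ plays $z=w$, $b=1$ and $x=s$, and pays $(1/2,1)$. It is efficient, because $u_2=1$ forces $u_1=1/2$. It is strictly INTIR, because a uniformly random opponent holds player 1 to $3/8$ and player 2 to $1/4$.

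The constant $1$ is trivially enforceable against player 2. Against player 1, given $w$ and $\beta$, let $y=\mathbb E_\beta[b\,\mathbb I[z=w]]$. Play $x=1$ if $y\ge0$, and $x=-1$ otherwise. Then player 1's payoff is at most $1/2+y(s-x)/4\le1/2$ for both values of $s$. So $\delta^*(\mu)=0$.

**A bias too small to detect.** Let $\mathbf p$ be as in the theorem, and put $\theta=1/(10\sqrt d)$. Note that $d\ge1$. For $z\in\{-1,1\}$, let $f_z$ be the simple program that plays $z$ and uses $Z_L^{\{1\}}$ to draw $b$ with mean $\theta s$. It discloses nothing and sends empty messages.

Fix $w$, and let $P_s$ be the law of the run of $(f_w,p_2)$ at $(s,w)$. The base actions are independent under $P_s$. Averaged over $s$, player 1's payoff is therefore
$$\frac12+\frac\theta4\Big(1-\big[P_1(x=1)-P_{-1}(x=1)\big]\Big).\tag{2}$$

Let $E$ be the event that player 2's base call returns $x=1$ without making a call beyond level $4d$. By Markov's inequality, $P_1(x=1)\le P_1(E)+1/4$. The event $E$ is determined by at most $4d$ independent draws of $b$, together with a seed and signals that are independent of these draws and of $s$.

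The relative entropy between the two laws of one draw is $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$. Pinsker's inequality gives
$$P_1(E)-P_{-1}(E)\le\theta\sqrt{6d}<\frac14 .$$
Since $P_{-1}(E)\le P_{-1}(x=1)$, the square bracket in (2) is at most $1/2$. So (2) is at least $1/2+\theta/8$.

**The deviation.** Player 1 rehearses $p_1$ once, observes its own output $z$, and selects $f_z$. Given any type profile, $z=w$ with probability at least $1-\gamma$. By Lemma 1, for every $\eta>0$ some bounded deviation has ex ante payoff at least $1/2+\theta/8-\gamma-\eta$. Player 1's payoff under $\mathbf p$ is at most $1/2+\gamma$. Letting $\eta\to0$ gives
$$\operatorname{expl}(\mathbf p)\ge\frac\theta8-2\gamma=\frac1{80\sqrt d}-2\gamma.\qquad∎$$
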